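# Price of Batching in Noisy Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many more queries an adaptive experiment needs when it must be carried out in $r$ batches. The unknown is one of $N$ hypotheses, and the actions, the noise and the task are arbitrary. This trade-off is understood for noiseless queries and for particular bandit models, but to our knowledge it was open for general noise. We show that any strategy making $T$ adaptive queries can be simulated in $r$ rounds with $TN^{1/r}\,\mathrm{polylog}\,N$ queries, and in $\lceil\ln N\rceil$ rounds with $O(T\log N)$ queries. The first bound is optimal up to logarithmic factors. The second is optimal up to a constant, even if $N^{1/20}$ rounds are allowed. For a given prior, both bounds are attained by greedy batch maximization of mutual information.

## 1 Introduction

In an adaptive experiment, a learner repeatedly selects an action and observes a random outcome whose law depends on the action and on an unknown hypothesis (Chernoff, 1959). Active hypothesis testing and pure exploration in structured bandits are of this form. So is episodic reinforcement learning, where an action is a policy and an outcome is a trajectory. A *fully adaptive* strategy sees each outcome before selecting the next action.

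Such strategies are often impractical. A laboratory may be able to run thousands of assays at once, but have to wait a week for the results. It then needs a strategy that works in a few *rounds*, and it needs to know how many extra assays this will cost.

Three approaches to this question are available. *Version-space* arguments count the hypotheses that agree with the data, and require noiseless outcomes. *Repetition* removes the noise, at a cost that grows without bound as the outcome laws get closer to each other. *Structural* arguments exploit linearity or a small eluder dimension, and are tied to one family of models. None of them gives a bound that depends only on the numbers of hypotheses and rounds.

We prove such a bound. Let $\Gamma(N,r)$ be the worst-case factor by which the number of queries must grow when a fully adaptive strategy on $N$ hypotheses is simulated in $r$ rounds. We show that
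$$\Gamma(N,r)=N^{1/r}(\log N)^{\pm O(1)}\ \text{ for } r\le\ln N,\qquad \Gamma(N,r)=\Theta(\log N)\ \text{ for }\ln N\le r\le N^{1/20}.$$

**Contributions.** (i) We prove the upper bounds for every model, with no dependence on the number of actions or on any separation between outcome laws. (ii) We show that, on average over a prior, a standard greedy rule attains them without knowing the strategy it competes with. (iii) We prove the lower bounds. The logarithmic one is caused by noise alone, since noiseless experiments can be run in $O(\log N)$ rounds at a constant factor.

**Outline.** Section 2 discusses earlier work and Section 3 defines the problem. Section 4 gives the algorithm and its guarantees, and Section 5 gives the hard instances. All proofs are in the appendices.

## 2 Related Work

**Limited adaptivity without noise.** The closest result is due to Ghuge, Gupta and Nagarajan (2021). For decision trees with $N$ hypotheses and deterministic tests, they show that $r$ rounds cost a factor $N^{1/r}$, up to terms polynomial in $r$ and $\log N$. Agarwal, Assadi and Khanna (2019) obtain a similar trade-off for stochastic submodular cover. Chen and Krause (2013) and Esfandiari, Karbasi and Mirrokni (2021) give batch guarantees under adaptive submodularity, which information gain does not satisfy in general. We obtain the exponent $1/r$ for arbitrary noise and arbitrary tasks.

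**Batched bandits.** Sharp trade-offs are known for multi-armed bandits (Perchet et al., 2016) and linear bandits (Ruan, Yang and Zhou, 2021; Ren, Jin and Xu, 2024). Xiong, Wang and Yang (2023) treat classes that satisfy an eluder-type condition. Raghavan et al. (2020) use a diverse batch of linear Gaussian observations to simulate the rewards of another algorithm. These results can be sharper than ours in their own settings, but they rely on the structure of those settings.

**Fully adaptive learning with noise.** Choosing experiments by information gain goes back to Lindley (1956). Its greedy batch form is known as BatchBALD (Kirsch, van Amersfoort and Gal, 2019). Submodularity (Krause and Guestrin, 2005) compares a greedy batch with the best fixed batch, but not with adaptive strategies. Chen et al. (2015) and Gan, Jia and Li (2021) compare greedy rules with adaptive strategies, through factors that depend on a separation parameter. Fully adaptive algorithms that lose a factor logarithmic in the size of the class appear in the work of Foster et al. (2021), Foster, Golowich and Han (2023), and Price and Zhou (2023). From Hegedüs (1995) and Foster et al. (2021) we borrow the device of running a strategy on a reference model that may lie outside the class.

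## 3 Problem Formulation

Throughout, $[n]=\{1,\dots,n\}$, information is measured in nats, and $c,C$ are positive universal constants. We write $\mathrm{TV}$ for total variation distance and $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$ for squared Hellinger distance. Recall that $H^2(P,Q)\le \mathrm{KL}(P\|Q)$.

### 3.1 Adaptive experiments

A *model* consists of a set $\Theta$ of hypotheses, a set $\mathcal X$ of actions, and known laws $P_{\theta,x}$ on a standard Borel space. We take $\mathcal X$ countable to avoid questions of measurability. Except in Corollary 5, $\Theta$ has $N$ elements, with $2\le N<\infty$.

**Assumption 1 (Independent queries).** Under hypothesis $\theta$, each query of an action $x$ returns a fresh draw from $P_{\theta,x}$. Actions may be repeated.

A *$T$-query strategy* $A$ selects each of $x_1,\dots,x_T$ from a random seed and the earlier outcomes. Its *transcript* lists the seed, the actions and the outcomes. We denote the law of the transcript under $\theta$ by $P^A_\theta$, and define the pseudometric
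$$D_A(\theta,\theta')=\mathrm{TV}(P^A_\theta,P^A_{\theta'}).$$

### 3.2 Adding the batch constraint

An *$r$-round strategy with $n$ queries* submits at most $r$ lists of actions, of total length at most $n$. Each list may depend on a random seed and on the outcomes of the earlier lists.

**Learning objective.** An $r$-round strategy *simulates $A$ with error $\varepsilon$* if, under every $\theta$, it outputs a transcript whose law is within $\varepsilon$ of $P^A_\theta$ in total variation. It then solves every task that $A$ solves, with a success probability lower by at most $\varepsilon$.

The *price of batching* $\Gamma(N,r)$ is the infimum of the numbers $g$ with the following property: in every model with at most $N$ hypotheses and for every $T$, every $T$-query strategy can be simulated with error $1/4$ in $r$ rounds with $gT$ queries.

**Remark 2 (The noiseless case).** If every $P_{\theta,x}$ is a point mass, the halving argument of Littlestone (1988) applies. Extend the run of $A$ by $m$ steps using the plurality answers of the surviving hypotheses, and submit these $m$ queries together. Either all the guesses are right, or at least half of the hypotheses are eliminated. For $T\ge\log_2N$, the choice $m=\lceil T/\log_2N\rceil$ gives an exact simulation in $O(\log N)$ rounds with at most $3T$ queries.

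## 4 Batched Simulation

The simulator first collects data and forms an estimate $\hat\theta$. It then replays $A$ on that estimate.

### 4.1 Data-collection phase

We write $Y_x$ for a fresh outcome of action $x$.

> **Algorithm 1 (Greedy batches).**
> **Input:** prior $\nu_0$, number of rounds $r$, batch size $m$. Set $n=rm$.
>
> For $j=1,\dots,r$:
> 1. For $i=1,\dots,m$, choose $x_i$ so that its outcome $Y_i$ satisfies
> $$I(\theta;Y_i\mid Y_1,\dots,Y_{i-1})\ \ge\ \sup_x I(\theta;Y_x\mid Y_1,\dots,Y_{i-1})-\frac{\ln N}{n}.$$
> These mutual informations are computed with $\theta\sim\nu_{j-1}$, before any outcome of the batch is seen.
> 2. Query $x_1,\dots,x_m$ and compute the posterior $\nu_j$.
>
> **Return** a sample $\hat\theta\sim\nu_r$.

The tolerance in step 1 ensures that a valid choice exists. We take the first one in a fixed enumeration of $\mathcal X$.

### 4.2 Replay phase

The simulator runs $A$ on outcomes drawn from the known laws $P_{\hat\theta,x}$ and outputs the transcript. This uses no queries. Under $\theta$, its error is at most $\mathbb E_\theta D_A(\theta,\hat\theta)$.

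### 4.3 Analysis

We first bound this error on average over the prior.

**Proposition 3.** Let $0<\varepsilon<1$, $K=2e(N/\varepsilon)^{1/r}$ and $b=\min\{r,\ln K\}$. Suppose that $\theta\sim\nu_0$ and
$$n\ \ge\ 1800\,\varepsilon^{-4}\,K\,b^2\,T\ln N .$$
Then Algorithm 1 satisfies $\mathbb E\,D_A(\theta,\hat\theta)\le3\varepsilon$ for every $T$-query strategy $A$.

For example, suppose that some $T$-query strategy identifies every hypothesis with probability at least $2/3$. Distinct hypotheses are then at distance at least $1/3$, so Algorithm 1 returns the true one with probability at least $1-9\varepsilon$.

The difficulty in the proof is an exchange of quantifiers. At the end of a greedy batch, no single action is informative on average over the outcomes of that batch. Yet for each outcome there may be a very informative action, which an adaptive strategy could select. Lemmas 9 and 10 show that this advantage is at most proportional to $K$ on the hypotheses whose weight grew by a factor of at most $K$. Lemma 11 shows that the weight of the true hypothesis cannot grow faster than this in too many rounds.

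The next result removes the prior.

**Theorem 4.** Let $\beta=\min\{r,\,1+(\ln N)/r\}$ and $0<\varepsilon,\delta\le1/2$. For every model and every $T$-query strategy $A$, there is an $r$-round strategy with at most
$$C\,T\,\beta^2N^{1/r}\ln N\cdot\frac{\ln(1/\delta)}{\varepsilon^2}$$
queries whose output $\hat\theta$ satisfies $\mathbb P_\theta\big(D_A(\theta,\hat\theta)\le\varepsilon\big)\ge1-\delta$ for every $\theta$. Followed by the replay phase, it simulates $A$ with error $\varepsilon+\delta$.

For $r\ge\ln N$ we have $\beta^2N^{1/r}\le4e$, so only the factor $\ln N$ remains. Discretization extends the result to parametric models, linear or not.

**Corollary 5.** Let $\Theta$ be a subset of the unit ball of $\mathbb R^d$, and suppose that $\mathrm{TV}(P_{\theta,x},P_{\theta',x})\le L\|\theta-\theta'\|$ for all $x$, where $L\ge1$. For $0<\varepsilon\le1/2$, put $\Lambda=d\ln(2dLT/\varepsilon)$. Every $T$-query strategy can be simulated with error $\varepsilon$ in $C\Lambda$ rounds with $CT\Lambda\varepsilon^{-2}\ln(1/\varepsilon)$ queries.

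## 5 Hard Instances

### 5.1 Setup: the marked tree

Consider a complete $B$-ary tree of depth $h$. A hypothesis *marks* one outgoing edge at each internal node. The actions are the internal nodes, and querying a node returns a uniformly random unmarked edge out of it. A leaf is *clean* if its path from the root contains no marked edge.

A fully adaptive strategy reaches a clean leaf in $h$ queries by following the returned edges. A batched strategy cannot follow them, because they are chosen by the noise. We will take $N$ random markings as the hypotheses. Learning which of them is the true one then costs of order $B\ln N$ queries, and we show that a batched strategy has no cheaper way to find a clean leaf.

### 5.2 Impact of the number of rounds

**Theorem 6.** Let $N$ be larger than a universal constant, and let $r\le N^{1/20}$. In each case below there are a model with at most $N$ hypotheses and a task that some $T$-query strategy always solves, while every $r$-round strategy with at most $gT$ queries fails with probability at least $1/2$ under some hypothesis.

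- (a) $g=(\ln N)/30$, for the task of finding a clean leaf.
- (b) $g=c\ln N/\ln(r\ln N)$, for the task of identifying the hypothesis.
- (c) $g=N^{1/r}/(64r)$, for the task of identifying the hypothesis.

Part (c) is the standard pointer-chasing argument (Papadimitriou and Sipser, 1984), included for completeness. Parts (a) and (b) show that Remark 2 has no noisy analogue. Theorems 4 and 6 together give the price of batching.

**Corollary 7.** For $N$ and $r$ as in Theorem 6,
$$c\left(\frac{N^{1/r}}{r}+\ln N\right)\ \le\ \Gamma(N,r)\ \le\ C\beta^2N^{1/r}\ln N .$$
The two sides differ by a factor $O(\log^3N)$, and by a constant factor when $r\ge\ln N$.

## 6 Conclusion

Any adaptive experiment on $N$ hypotheses can be carried out in logarithmically many rounds with a logarithmic factor more queries. In the worst case, polynomially many rounds do no better. With fewer rounds, the price is $N^{1/r}$ up to logarithmic factors. We have not determined those factors for $r<\ln N$. We also do not know whether the slightly smaller bound in Theorem 6(b) is attainable for identification.

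## Appendix A: A Chain Rule

The following is a form of the known subadditivity of Hellinger distance (Jayram, 2009; Foster et al., 2021). We include a short proof.

**Lemma 8.** Let $(P_x)$ and $(Q_x)$ be two families of outcome laws, and let $P^A,Q^A$ be the corresponding transcript laws of a $T$-query strategy. Then
$$\mathrm{TV}(P^A,Q^A)^2\le4\,\mathbb E_{Q^A}\sum_{t=1}^TH^2(P_{x_t},Q_{x_t}).$$

*Proof.* Work under $Q^A$, with outcomes $y_t$. Put
$$U_t=\sqrt{p_{x_t}(y_t)/q_{x_t}(y_t)},\qquad Z_t=U_1\cdots U_t,\qquad h_t=H^2(P_{x_t},Q_{x_t}).$$
Given the past and $x_t$, we have $\mathbb E U_t=1-h_t/2$ and $\mathbb E(U_t-1)^2\le h_t$.

The function $\psi(z)=(1-z)_+^2$ has a 2-Lipschitz derivative. For $0\le z\le1$ this gives, under the same conditioning,
$$\mathbb E\,\psi(zU_t)\le\psi(z)+z(1-z)h_t+z^2h_t\le\psi(z)+h_t .$$
For $z>1$ the same bound follows from $\psi(zU_t)\le\psi(U_t)\le(U_t-1)^2$. Since $\psi(Z_0)=\psi(1)=0$, we get $\mathbb E\,\psi(Z_T)\le\mathbb E\sum_th_t$. Finally,
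$$\mathrm{TV}(P^A,Q^A)=\mathbb E(1-Z_T^2)_+\le2\,\mathbb E(1-Z_T)_+\le2\sqrt{\mathbb E\,\psi(Z_T)}.\qquad\square$$

## Appendix B: Proofs

For $a\in\Theta$, let $f_x(a)$ be the square root of the density of $P_{a,x}$ with respect to $\sum_{a'}P_{a',x}$. It is a vector in the corresponding $L^2$ space, and
$$\|f_x(a)-f_x(a')\|^2=H^2(P_{a,x},P_{a',x}).$$
For nonnegative weights $\mu$ on $\Theta$ and a Hilbert-valued function $f$, put
$$|\mu|=\sum_a\mu(a),\qquad V_\mu(f)=\min_v\sum_a\mu(a)\|f(a)-v\|^2 .$$
The map $f\mapsto\sqrt{V_\mu(f)}$ is a seminorm, and $V_\mu(f)$ is nondecreasing in $\mu$.

### B.1 Proof of Proposition 3

The proof uses Lemmas 10 and 11, which are established in Sections B.3 and B.4.

Let $\mathcal F_j$ be generated by the first $j$ rounds. Condition on $\mathcal F_{j-1}$, which fixes the actions of round $j$. Let $Y=(Y_1,\dots,Y_m)$ be their outcomes, and let $I_j$ be the mutual information between $\theta$ and $Y$ under this conditioning.

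By conditional independence given $\theta$,
$$I(\theta;Y_x\mid Y_1,\dots,Y_i)=I(\theta;Y_x)-I(Y_1,\dots,Y_i;Y_x),$$
which is nonincreasing in $i$. Averaging the greedy inequality over $i\in[m]$ therefore gives, for every $x$,
$$I(\theta;Y_x\mid Y)\le\eta_j:=\frac{I_j}{m}+\frac{\ln N}{n}.$$
The left side is the conditional expectation of $\sum_a\nu_j(a)\,\mathrm{KL}\big(P_{a,x}\,\|\,\sum_{a'}\nu_j(a')P_{a',x}\big)$. Since $\mathrm{KL}\ge H^2$, we obtain
$$\mathbb E\big[V_{\nu_j}(f_x)\mid\mathcal F_{j-1}\big]\le\eta_j\quad\text{for every }x.\tag{1}$$
The chain rule for information gives $\sum_j\mathbb E I_j\le\ln N$, so
$$\sum_j\mathbb E\,\eta_j\le\frac{2\ln N}{m}.\tag{2}$$

Now define
$$L_j=\frac{\nu_j(\theta)}{\nu_{j-1}(\theta)},\qquad \ell_j=\mathbb P(L_j\le K\mid\theta,\mathcal F_{j-1}),\qquad \tau=\frac{\varepsilon}{2b},\qquad S=\sum_{j=1}^r\ell_j\mathbf 1\{\ell_j\ge\tau\}.$$
Write $D=D_A(\theta,\hat\theta)$. By (1), Lemma 10 applies conditionally on $\mathcal F_{j-1}$, with $Z$ the data of rounds $j,\dots,r$. Summing its conclusion over $j$ and using (2),
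$$\mathbb E[SD^2]\le\frac{448\,KT\ln N}{\tau m}.$$
It follows that
$$\mathbb E\big[D^2\mathbf 1\{S\ge r\tau\}\big]\le\frac{448\,KT\ln N}{\tau^2n}=\frac{1792\,Kb^2T\ln N}{\varepsilon^2n}\le\varepsilon^2 .$$
Lemma 11 gives $\mathbb P(S<r\tau)\le2\varepsilon$. Since $D\le1$, the Cauchy–Schwarz inequality yields $\mathbb E D\le3\varepsilon$. $\square$

### B.2 Comparing a random variance with its mean

The point of the next lemma is that $\kappa$ does not depend on $f$, so $f$ may be chosen after seeing $\mu$. The proof splits the spectrum at a threshold, as in Arora, Barak and Steurer (2010). On the top part it uses the trace computation of optimal design (Kiefer and Wolfowitz, 1960).

**Lemma 9.** Let $\mu$ be a random nonnegative weight vector with mean $\bar\mu$, and suppose that $\mu\le M\bar\mu$ almost surely. There is a random variable $\kappa\ge0$ with $\mathbb E\kappa\le4M$ such that, almost surely,
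$$V_\mu(f)\le\kappa\,\bar V(f)\quad\text{for all }f,\qquad\text{where }\bar V(f)=\mathbb E V_\mu(f).$$

*Proof.* Both sides are additive over the coordinates of $f$, so we may take $f$ real-valued. We may also discard the points where $\bar\mu=0$. In $L^2(\bar\mu)$ we have
$$\bar V(f)=\|f\|^2-W(f),\qquad W(f)=\mathbb E\,\frac{\big(\sum_a\mu(a)f(a)\big)^2}{|\mu|},$$
with $0/0=0$. The quadratic form $W$ has eigenvalues $\lambda_i\in[0,1]$ and orthonormal eigenvectors $\phi_i$. Its trace is
$$\mathbb E\sum_a\frac{\mu(a)^2}{\bar\mu(a)\,|\mu|}\le M .$$
Hence $J=\{i:\lambda_i>1/2\}$ has at most $2M$ elements.

Write $f=\sum_i\alpha_i\phi_i=f'+f''$, where $f'$ collects the indices in $J$. Then $\bar V(f)=\bar V(f')+\bar V(f'')$, and
$$V_\mu(f'')\le M\|f''\|^2\le2M\,\bar V(f'').$$

To bound $V_\mu(f')$, note that $\mathbb E V_\mu(\phi_i)=1-\lambda_i$. In particular $V_\mu(\phi_i)=0$ almost surely when $\lambda_i=1$. Put
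$$\kappa'=\sum_{i\in J,\ \lambda_i<1}\frac{V_\mu(\phi_i)}{1-\lambda_i},$$
so that $\mathbb E\kappa'\le2M$. The triangle and Cauchy–Schwarz inequalities give
$$\sqrt{V_\mu(f')}\le\sum_{i\in J}|\alpha_i|\sqrt{V_\mu(\phi_i)}\le\sqrt{\kappa'\,\bar V(f')}.$$
Applying both inequalities once more,
$$V_\mu(f)\le\Big(\sqrt{\kappa'\bar V(f')}+\sqrt{2M\bar V(f'')}\Big)^2\le(\kappa'+2M)\,\bar V(f).$$
Take $\kappa=\kappa'+2M$. $\square$

### B.3 Key lemma

**Lemma 10.** Let $\theta\sim\pi$, and let $Y$ and $Z$ be observations such that $Z$ determines $Y$. Let $\nu$ be the posterior given $Y$, and let $\hat\theta$ be a sample from the posterior given $Z$. Suppose that $\mathbb E V_\nu(f_x)\le\eta$ for every $x$. Fix $K\ge1$ and $0<\tau\le1$, and put
$$\ell(a)=\mathbb P\big(\nu(a)\le K\pi(a)\mid\theta=a\big).$$
Then every $T$-query strategy $A$ satisfies
$$\mathbb E\big[\ell(\theta)\mathbf 1\{\ell(\theta)\ge\tau\}\,D_A(\theta,\hat\theta)^2\big]\le\frac{224\,KT\eta}{\tau}.$$

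*Proof.* We work on the support of $\pi$.

*Step 1: truncating the posterior.* Define
$$\mu(a)=\nu(a)\,\mathbf 1\{\nu(a)\le K\pi(a)\}\,\mathbf 1\{\ell(a)\ge\tau\}.$$
By Bayes' rule, its mean is $\bar\mu(a)=\pi(a)\ell(a)\mathbf 1\{\ell(a)\ge\tau\}$. Thus
$$\mu\le\nu,\qquad\mu\le K\pi,\qquad\mu\le(K/\tau)\,\bar\mu .$$
Lemma 9 provides $\kappa$ with $\mathbb E\kappa\le4K/\tau$ such that, almost surely,
$$V_\mu(f_x)\le\kappa\eta\quad\text{for every }x.\tag{3}$$

*Step 2: the law of the estimate.* Let $\omega(a,a')=\mathbb P(\hat\theta=a'\mid\theta=a)$. This is a deterministic kernel. Given $Z$, the variables $\theta$ and $\hat\theta$ are independent with the same law. Expected conditional variance can only decrease from $Y$ to $Z$, so
$$\sum_{a,a'}\pi(a)\omega(a,a')\|f_x(a)-f_x(a')\|^2\le2\,\mathbb E V_\nu(f_x)\le2\eta.\tag{4}$$

*Step 3: a reference model.* Fix a realization $\mu\neq0$ that satisfies (3). If $z$ is drawn from $\mu/|\mu|$, the mean of $\sum_a\mu(a)\|f_x(a)-f_x(z)\|^2$ is $2V_\mu(f_x)$. For each $x$ we can therefore choose a hypothesis $z(x)$ such that $Q_x=P_{z(x),x}$ satisfies
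$$\sum_a\mu(a)H^2(P_{a,x},Q_x)\le2\kappa\eta.\tag{5}$$
Combining (4), (5) and $\mu\le K\pi$ with $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$ gives
$$\sum_{a,a'}\mu(a)\omega(a,a')H^2(P_{a',x},Q_x)\le4(\kappa+K)\eta.\tag{6}$$

*Step 4: running $A$ on the reference.* Apply Lemma 8 to each hypothesis, always with the same family $(Q_x)$. The law of the actions under $Q^A$ does not depend on the hypothesis, and (5) and (6) hold for every action. Hence
$$\sum_a\mu(a)\,\mathrm{TV}(P^A_a,Q^A)^2\le8\kappa T\eta,$$
$$\sum_{a,a'}\mu(a)\omega(a,a')\,\mathrm{TV}(P^A_{a'},Q^A)^2\le16(\kappa+K)T\eta .$$
The triangle inequality through $Q^A$ now gives
$$\sum_{a,a'}\mu(a)\omega(a,a')D_A(a,a')^2\le(48\kappa+32K)\,T\eta .$$
This also holds when $\mu=0$. Take expectations over $Y$. On the left, $\mu$ becomes $\bar\mu$, which gives the quantity in the statement. The right side becomes at most $(192K/\tau+32K)T\eta\le224KT\eta/\tau$. $\square$

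### B.4 Counting the slow rounds

**Lemma 11.** In the notation of Section B.1, $\mathbb P(S<r\tau)\le2\varepsilon$.

*Proof.* Call round $j$ *slow* if $L_j\le K$. By Bayes' rule, $1/L_j$ is the ratio of the predictive density of the batch to its true density. Hence $\mathbb E[1/L_j\mid\theta,\mathcal F_{j-1}]\le1$. We also have $\prod_jL_j\le1/\nu_0(\theta)$.

Fix $J\subseteq[r]$. If $J$ is the set of slow rounds, then
$$\prod_{j\in J}L_j^{-1}\ge\nu_0(\theta)K^{r-|J|}.$$
Given $\theta$, the left side has mean at most one. By Markov's inequality and averaging over $\theta$, this event has probability at most $NK^{|J|-r}$.

Summing over the sets with $|J|\le r/\ln K$ gives at most $2^re^rNK^{-r}=\varepsilon$. So, with probability at least $1-\varepsilon$, the number of slow rounds is at least $\max\{1,r/\ln K\}=r/b$.

Next let $\chi_j=\mathbf 1\{\ell_1+\dots+\ell_j<\varepsilon r/b\}$, which is determined by $\theta$ and $\mathcal F_{j-1}$. Then
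$$\mathbb E\sum_j\chi_j\mathbf 1\{L_j\le K\}=\mathbb E\sum_j\chi_j\ell_j\le\frac{\varepsilon r}{b}.$$
By Markov's inequality, the probability that there are at least $r/b$ slow rounds while $\sum_j\ell_j<\varepsilon r/b$ is at most $\varepsilon$.

Thus $\sum_j\ell_j\ge\varepsilon r/b=2r\tau$ with probability at least $1-2\varepsilon$. The terms below $\tau$ contribute at most $r\tau$, so $S\ge r\tau$ on this event. $\square$

### B.5 Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* We may assume $r\le\lceil\ln N\rceil$, because $1\le\beta^2N^{1/r}\le4e$ for all $r\ge\ln N$.

Let $A'$ consist of $k=\lceil4/\varepsilon^2\rceil$ independent runs of $A$. If $D_A(a,a')>\varepsilon$, count the runs that fall in an event witnessing this distance. Hoeffding's inequality gives
$$D_{A'}(a,a')\ge1-2e^{-k\varepsilon^2/2}>1/2 .$$
It therefore suffices to obtain $D_{A'}(\theta,\hat\theta)\le1/2$.

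Apply Proposition 3 to $A'$ with accuracy parameter $1/100$. For some batch size $m$ with $rm\le CkT\beta^2N^{1/r}\ln N$, every prior admits a strategy with $\mathbb E D_{A'}(\theta,\hat\theta)\le0.03$.

Consider the risk vectors $\big(\mathbb E_\theta D_{A'}(\theta,\hat\theta)\big)_{\theta\in\Theta}$ of the randomized strategies with $r$ batches of size $m$. They form a convex subset of $[0,1]^N$. The minimax theorem, applied to its closure, gives one strategy with risk at most $1/24$ under every $\theta$. Its estimate is within $1/6$ of $\theta$ with probability at least $3/4$.

We finish with the median trick (Nemirovski and Yudin, 1983). Run $\lceil8\ln(1/\delta)\rceil$ independent copies in the same $r$ rounds. By Hoeffding's inequality, with probability at least $1-\delta$, more than half of the estimates are within $1/6$ of $\theta$. Return an estimate that is within $1/3$ of more than half of the estimates, if there is one. On this event there is one, and it is within $1/2$ of $\theta$. $\square$

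*Proof of Corollary 5.* For $0<\rho\le1$, take a $(\rho/L)$-net of $\Theta$ with $N\le(3L/\rho)^d$ points. Apply Theorem 4 to the net, with $r=\lceil\ln N\rceil$ and both accuracy parameters equal to $\varepsilon/4$. Let $n$ be the number of queries it uses; if $N=1$, no queries are needed.

By coupling query by query, replacing $\theta$ with its nearest net point changes the law of the simulator by at most $n\rho$, and that of $A$ by at most $T\rho$. The error on $\Theta$ is thus at most $\varepsilon/2+(n+T)\rho$. Choose $\rho=(\varepsilon/(2dLT))^{C'}$ for a large enough universal constant $C'$. Then $\ln N=O(\Lambda)$ and $(n+T)\rho\le\varepsilon/2$. $\square$

### B.6 Proof of Theorem 6

For parts (a) and (b) we use the marked tree, with integers satisfying
$$\max\{r,\ln^3N\}\le B\le N^{1/20},\qquad 2B\le h\le5B\ln B,\qquad n=\lfloor(B\ln N)/6\rfloor .$$
All $o(1)$ terms are uniform over these parameters as $N\to\infty$.

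**Choice of the hypotheses.** For a set $F$ of edges, let $F_u$ be its edges out of node $u$. A uniformly random marking avoids $F$ with probability
$$p(F)=\prod_u\big(1-|F_u|/B\big).$$
Draw $N$ independent uniform markings. By Hoeffding's inequality, the fraction that avoid a given $F$ is within $N^{-1/3}$ of $p(F)$, except with probability $2\exp(-2N^{1/3})$. The number of sets with $|F|\le n+h$ is at most $B^{(h+1)(n+h)}\le\exp(N^{1/3})$. We can therefore fix $N$ markings for which this approximation holds for all such $F$. Their indices form $\Theta$, which we give the uniform prior.

**Lemma 12.** For every $r$-round strategy with $n$ queries, the following holds with probability $1-o(1)$. The final posterior is uniform on at least $N^{3/4}/2$ hypotheses, and every leaf has posterior probability at most
$$2e^{2-h/B}+2N^{-1/12}$$
of being clean.

*Proof.* Let $E$ be the set of returned edges. All hypotheses that avoid $E$ have the same likelihood, so the posterior is uniform on them.

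*Step 1: $p(E)$ stays large.* Fix $\theta$ and reveal the outcomes one at a time. Consider a query at a node with $k$ outgoing edges that have not yet been returned. If $k=1$, nothing changes. Otherwise, with probability $(k-1)/(B-1)$, a new edge appears and $1/p(E)$ is multiplied by $k/(k-1)$. Each query thus multiplies the mean of $1/p(E)$ by at most $1+1/(B-1)$, and
$$\mathbb E[1/p(E)]\le e^{n/(B-1)}\le N^{1/5}.$$
Hence $p(E)\ge N^{-1/4}$ with probability $1-o(1)$.

*Step 2: every path meets $E$ in few edges.* Condition on $\theta$ and on the list of $n_j$ queries submitted in round $j$, together with everything before it. For a node $u$ in the list, let $n_u$ be its multiplicity. Let $c_u$ be the number of its children whose subtree contains a node of the list.

To each such child, assign a listed node of least depth in its subtree. The nearest listed proper ancestor of that node is $u$, so the assignment is injective. Therefore $\sum_uc_u\le n_j$.

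Call $u$ *lucky* in this round if one of its returned edges leads to one of those $c_u$ children. This has probability at most
$$\min\Big\{1,\frac{n_uc_u}{B-1}\Big\}\le\sqrt{\frac{n_uc_u}{B-1}}\le\frac{n_u+c_u}{2\sqrt{B-1}} .$$
The number of lucky nodes, summed over all rounds, thus has mean at most $n/\sqrt{B-1}=o(B)$. It is at most $B$ with probability $1-o(1)$.

Among the edges of a root-to-leaf path that are returned in one round, all but the deepest leave a lucky node. On the event just described, every such path therefore contains at most $r+B\le2B$ edges of $E$.

*Step 3: the posterior.* Suppose that both events hold. The fraction of hypotheses avoiding $E$ is at least
$$p(E)-N^{-1/3}\ge p(E)/2\ge N^{-1/4}/2 .$$
Let $F$ be the path to any leaf. Each edge of $F\setminus E$ multiplies $p$ by at most $1-1/B$. The fraction of hypotheses avoiding $E\cup F$ is therefore at most
$$p(E)(1-1/B)^{h-2B}+N^{-1/3}.$$
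Dividing by $p(E)/2$ proves the lemma. $\square$

*Proof of (a).* Take $B=\lfloor N^{1/20}\rfloor$ and $T=h=5B$. By Lemma 12, a strategy with at most $(B\ln N)/6=(T\ln N)/30$ queries outputs a clean leaf with probability at most $2e^{-3}+o(1)<1/2$.

*Proof of (b).* Take $B=\max\{r,\lceil\ln^3N\rceil\}$ and $h=\lceil3B\ln B\rceil$. Add one action for each leaf, which returns $\theta$ if the leaf is clean and a blank symbol otherwise. A fully adaptive strategy identifies $\theta$ with $T=h+1$ queries.

Given an $r$-round strategy with $n$ queries, consider the modified run in which every leaf query returns a blank. The two runs agree until a clean leaf is queried. So the real run can succeed only if the modified run queries a clean leaf or guesses $\theta$. Lemma 12 applies to the modified run and bounds this probability by
$$o(1)+n\big(2e^2B^{-3}+2N^{-1/12}\big)+2N^{-3/4}=o(1).$$
Finally, $n/T\ge c\ln N/\ln(r\ln N)$.

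*Proof of (c).* Let $B=\lfloor(N/4)^{1/r}\rfloor\ge N^{1/r}/8$, and let $\theta=(\theta_1,\dots,\theta_{r+1})$ be uniform on $[B]^r\times[4]$. The actions are the words over $[B]$ of length at most $r$. A prefix of $\theta$ returns the next symbol of $\theta$, and any other word returns a blank. Thus $T=r+1$ adaptive queries identify $\theta$.

Given an $r$-round strategy with $n'$ queries, modify its run so that in round $j$ every word of length at least $j$ returns a blank. The queries of round $j$ then depend only on the seed and on $\theta_1,\dots,\theta_{j-1}$. Each of them is a prefix of length at least $j$ with probability at most $1/B$. The two runs therefore differ with probability at most $n'/B$.

The modified run is independent of $\theta_{r+1}$, so the real run succeeds with probability at most $1/4+n'/B$. This is at most $1/2$ when $n'\le TN^{1/r}/(64r)$, since then $n'\le B/4$. $\square$

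*Proof of Corollary 7.* The upper bound is Theorem 4 with $\varepsilon=\delta=1/8$. A simulation with error $1/4$ would solve the tasks of Theorem 6 with probability at least $3/4$ under every hypothesis, so parts (a) and (c) give the lower bound. For $r\le\ln N$ we have $\beta^2\le2\ln N$, and the ratio of the bounds is $O(r\beta^2\ln N)=O(\log^3N)$. For $r\ge\ln N$ we have $\beta^2N^{1/r}\le4e$, and the ratio is bounded. $\square$
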